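# ALMOST SURE AND MINIMAX RATES FOR ESTIMATING THE STABLE TAIL DEPENDENCE FUNCTION FROM BIVARIATE RECORD TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that, as a bivariate i.i.d. sample with continuous margins grows, we only keep track of which observations are the $k$ largest in each coordinate, where $k$ is fixed. We construct an almost surely consistent estimator of the stable tail dependence function which needs only $k=1$, that is, the record times. Under a logarithmic second-order condition its $L^1$ error is $O((\log\log n)^{-2})$ almost surely. We prove that this is the minimax order for every fixed $k$, even if the distribution is known to be max-stable.

**Key words.** Stable tail dependence function, record times, almost sure convergence, minimax rate

## 1. Introduction and Theorems

Let $(X_i,Y_i)$, $i\ge1$, be i.i.d. with distribution function $F$ and continuous margins $F_1,F_2$. Put
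$$\tilde F(x,y)=P\big(1-F_1(X_1)\le x\ \text{ or }\ 1-F_2(Y_1)\le y\big).$$
The stable tail dependence function (STDF) of $F$ is
$$l(x,y)=\lim_{t\to0}t^{-1}\tilde F(tx,ty),\qquad x,y\ge0, \tag{1.1}$$
when the limit exists. The possible limits form the set $\mathcal L$ of convex functions, homogeneous of degree one, with $\max(x,y)\le l(x,y)\le x+y$. Each $l\in\mathcal L$ is determined by its Pickands function $A(t)=l(t,1-t)$, and is the STDF of the max-stable distribution $\exp\{-l(e^{-x},e^{-y})\}$; see [2].

Huang [12] introduced the estimator
$$l_n(x,y)=\frac1k\#\{i\le n:\ X_i\text{ is among the }[kx]\text{ largest }X\text{'s, or }Y_i\text{ is among the }[ky]\text{ largest }Y\text{'s}\}. \tag{1.2}$$
Qi [17] proved that $l_n\to l$ almost surely, uniformly on bounded sets, if $k/n\to0$ and $k/\log\log n\to\infty$. See [20] for the corresponding result on tail copulas, [7] for optimal rates from the full sample, and [1] for recent finite-sample bounds. In all this work $k$ has to be large.

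For fixed $k$, (1.2) is in general inconsistent. Almost sure convergence, however, concerns the whole sequence $l_1,l_2,\dots$, and this suggests a question. *If $k$ stays fixed, how accurately can $l$ be recovered from the history of the ranks used in (1.2)?*

Let $\mathcal R_n^{(k)}$ list, for every $i\le n$, the indices of the $\min(k,i)$ largest of $X_1,\dots,X_i$ in order, and likewise for $Y$. These data determine (1.2) on $[0,1]^2$ at every sample size up to $n$. For $k=1$ they are just the times at which each coordinate sets a record.

By Rényi's theorem [19], the data from either coordinate alone have a law that does not depend on $F$. Simultaneous records are studied in [4], [6] and [9]. Dombry, Falk and Zott [4] showed that their expected number, divided by $\log n$, tends to the extremal concurrence probability. Dombry, Ribatet and Stoev [5] identified this number with Kendall's tau of the max-stable limit. We know of no published bound, upper or lower, on the accuracy with which the function $l$ can be estimated from such data.

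Our estimator is as follows. For $0\le\theta\le1$ let $I_p^{(1)}(\theta)$ be the indicator that $Y$ sets a record in $(p,2p]$ while $X$ sets none in $(p,(2+\theta)p]$. Define $I^{(2)}_p(\theta)$ by exchanging $X$ and $Y$. With $J=[\log_2(n/3)]\ge1$, put
$$\hat S^{(i)}_n(\theta)=\frac1J\sum_{j=1}^JI^{(i)}_{2^j}(\theta),\qquad i=1,2. \tag{1.3}$$
For $l\in\mathcal L$ put
$$S^{(1)}_l(\theta)=\int_0^\infty\!\!\int_0^\infty\partial_1l\,\partial_2l\;e^{-2l-\theta x}\,dx\,dy, \tag{1.4}$$
and define $S_l^{(2)}$ with $\theta y$ in place of $\theta x$. Let $\hat l_n$ be an element of $\mathcal L$ at which
$$D_n(l)=\sum_{i=1}^2\|\hat S_n^{(i)}-S_l^{(i)}\|_{L^2[0,1]}$$
is within $1/J$ of its infimum. It is a function of $\mathcal R_n^{(1)}$, which takes finitely many values, and it has no tuning parameter.

Write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $L^1$ and uniform norms on $[0,1]^2$. By homogeneity, other squares $[0,T]^2$ give the same results. Set
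$$\beta(t)=\sup_{0<s\le t}\|s^{-1}\tilde F(s\,\cdot)-l\|_\infty .$$
The functions involved are uniformly Lipschitz, so (1.1) implies $\beta(t)\to0$. For rates we use the weak second-order condition
$$\beta(t)\le B(\log(1/t))^{-\rho},\qquad 0<t<1, \tag{1.5}$$
where $B,\rho>0$. For max-stable $F$ we have $\beta(t)=O(t)$ uniformly, so all such $F$ satisfy (1.5) once $B\ge B_0(\rho)$.

**Theorem 1.1.** *If (1.1) holds, then $\|\hat l_n-l\|_\infty\to0$ almost surely. If (1.5) also holds, then almost surely*
$$\|\hat l_n-l\|_1=O\big((\log\log n)^{-2}\big),\qquad \|\hat l_n-l\|_\infty=O\big((\log\log n)^{-1}\big).$$
*If, in addition, $A'$ is $K$-Lipschitz, then $\|\hat l_n-l\|_\infty=O((\log\log n)^{-2})$ almost surely. These three bounds also hold for the expected errors, with constants depending only on $B$, $\rho$ and, in the last case, $K$.*

No other estimator and no other fixed $k$ gives a better order than $(\log\log n)^{-2}$.

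**Theorem 1.2.** *There is an absolute constant $K_0$ with the following property. For every $k\ge1$ there is $c>0$ such that, for all large $n$ and every estimator $\tilde l_n$ based on $\mathcal R_n^{(k)}$,*
$$P_F\big(\|\tilde l_n-l\|_1\ge c(\log\log n)^{-2}\big)\ge\tfrac38$$
*for some max-stable $F$ whose Pickands function has a $K_0$-Lipschitz derivative.*

Consequently, for fixed $k\ge1$, $\rho>0$ and $B\ge B_0(\rho)$,
$$\inf_{\tilde l_n}\ \sup_{F\text{ satisfying (1.5)}}E_F\|\tilde l_n-l\|_1\ \asymp\ (\log\log n)^{-2}.$$
The same holds for $\|\cdot\|_\infty$ if the supremum is restricted to $K$-Lipschitz $A'$, for any fixed $K\ge K_0$.

The distribution in Theorem 1.2 depends on $n$. The almost sure $L^1$ rate cannot be improved for fixed distributions either.

**Theorem 1.3.** *Fix $k\ge1$, estimators $\tilde l_n$ based on $\mathcal R_n^{(k)}$, and positive numbers $\delta_n\to0$. For every $l$ outside a set of first category in the compact space $(\mathcal L,\|\cdot\|_\infty)$, the sequence*
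$$\delta_n^{-1}(\log\log n)^2\,\|\tilde l_n-l\|_1$$
*is not bounded in probability under the max-stable distribution with STDF $l$. In particular, it is not almost surely bounded.*

The results are bivariate. Without smoothness of $A$, they place the minimax order in the uniform norm between $(\log\log n)^{-2}$ and $(\log\log n)^{-1}$, and we do not determine it.

Several tools are borrowed. Formula (1.4) is a weighted form of a standard expression for Kendall's tau [15]. The upper bound combines moment matching with polynomial approximation, as in [14]. The lower bound uses Le Cam's two-point method with an oscillating perturbation, as in deconvolution [8]. That translation-invariant statistics of low order can miss the phase of a rapid oscillation is known from the $k$-deck problem [13]. To exploit this along a whole record sequence, we use a variant of Nummelin's splitting [16] together with Ehrenpreis's cut-off functions [11, Section 1.3].

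Section 2 contains five lemmas, three for the upper bound and two for the lower bound. The theorems are proved in Section 3.

## 2. Lemmas

The letters $C$ and $c$ denote positive constants which may change from line to line. In Lemmas 2.1–2.3 they are absolute.

Let $l\in\mathcal L$. At the points where $A$ is differentiable, put
$$a(t)=\partial_1l(t,1-t)=A+(1-t)A',\qquad b(t)=\partial_2l(t,1-t)=A-tA'.$$
Both take values in $[0,1]$; $a$ is non-decreasing and $b$ is non-increasing. The curve $\{l=1\}$ is parametrized by $\xi(t)=t/A(t)$ and $\eta(t)=(1-t)/A(t)$, and
$$\xi'=b/A^2,\qquad \eta'=-a/A^2,\qquad a\xi+b\eta=1. \tag{2.1}$$
Since $\frac12\le A\le1$,
$$1-\xi(t)=\int_t^1 b/A^2\le4b(t)\le4\xi'(t). \tag{2.2}$$
Thus $\xi$ increases strictly until it reaches 1. The relation $g(\xi(t))=a(t)$, for $\xi(t)<1$, therefore defines a non-decreasing function $g:(0,1)\to[0,1]$ off a countable set. Define $h$ symmetrically by $h(\eta(t))=b(t)$, and put $G(x)=\int_0^xg$ and $H(y)=\int_0^yh$.

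**Lemma 2.1.** *For $(x,y)\in[0,1]^2$,*
$$G(x)+H(y)-G(1)\ge l(x,y)-1,$$
*and the left side vanishes when $l(x,y)=1$. Moreover,*
$$S^{(1)}_l(\theta)=\int_0^1\frac{g(u)\,du}{(2+\theta u)^2},\qquad S^{(2)}_l(\theta)=\int_0^1\frac{h(u)\,du}{(2+\theta u)^2}.$$

**Proof.** By (2.1), $G(\xi(t))=\int_0^tab/A^2$ and $H(\eta(t))=\int_t^1ab/A^2$. Their sum is $G(1)$.

Let $t$ be a point of differentiability. Then $a(t)$ is a subgradient at $\xi(t)$ of the convex function $G$ on $[0,1]$. This remains true if $\xi(t)=1$, because then $a(t)=1$. Likewise $b(t)$ is a subgradient of $H$ at $\eta(t)$. Hence
$$G(x)+H(y)-G(1)\ge a(t)x+b(t)y-1.$$
The supremum of the right side over $t$ is $l(x,y)-1$.

Finally, substitute $(x,y)=z(\xi(t),\eta(t))$ in (1.4). The Jacobian is $z/A^2$, so integration over $z$ leaves $\int_0^1a(2+\theta\xi)^{-2}\xi'\,dt$. This is the formula for $S_l^{(1)}$, and the other is symmetric. ∎

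**Lemma 2.2.** *If (1.1) holds, then for $i=1,2$, $p\ge2$ and $0\le\theta\le1$,*
$$|EI^{(i)}_p(\theta)-S_l^{(i)}(\theta)|\le2\beta(p^{-1/2})+C/p,\qquad \operatorname{Var}\hat S^{(i)}_n(\theta)\le C/J.$$

**Proof.** Take $i=1$. The vector $(-p\log F_1(\max_{j\le p}X_j),\,-p\log F_2(\max_{j\le p}Y_j))$ has unit exponential margins and survival function
$$Q_p(x,y)=\{1-\tilde F(1-e^{-x/p},1-e^{-y/p})\}^p.$$
Put $m=\max(x,y)$. For $p\ge16$ and $m\le\sqrt p$, a Taylor expansion and the Lipschitz property of $\tilde F$ give
$$|\log Q_p(x,y)+l(x,y)|\le m\beta(p^{-1/2})+Cm^2/p.$$
Both $Q_p$ and $e^{-l}$ are at most $e^{-m}$ everywhere. Therefore $\sup|Q_p-e^{-l}|\le\beta(p^{-1/2})+C/p$.

Let $(U,V)$, $(U',V')$ and $W$ be independent. Suppose the two vectors have unit exponential margins and survival functions $Q,Q'$, and $W$ is exponential with rate $\theta$. The event $\{U<U'\wedge W,\ V'<V\}$ has probability
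$$\pi(Q,Q',\theta)=E\big[e^{-\theta U}\{e^{-U}-Q'(U,V)\}\big]=E\big[e^{-V'}-Q(U'\wedge W,V')\big].$$
So $\pi$ is 1-Lipschitz in each of its three arguments, with the uniform norm on $Q$ and $Q'$.

We have $EI_p^{(1)}(\theta)=\pi(Q_p,Q_p,[\theta p]/p)$. Conditioning on $(U,V')$ gives
$$\pi(Q,Q',\theta)=\iint e^{-\theta x}\,\partial_1Q\,\partial_2Q'\,dx\,dy,$$
so $\pi(e^{-l},e^{-l},\theta)=S^{(1)}_l(\theta)$. This proves the first claim.

The variable $I^{(1)}_{2^j}(\theta)$ depends only on the first $3\cdot2^j$ observations. Let $j'\ge j+2$. Ignoring these observations changes $I^{(1)}_{2^{j'}}(\theta)$ only if one of them holds a maximum at time $2^{j'}$. This has probability at most $6\cdot2^{j-j'}$, which therefore bounds the absolute covariance. The second claim follows. ∎

**Lemma 2.3.** *Let $l,l^*\in\mathcal L$ and $0<\varepsilon\le\frac12$. Suppose that $\|S_l^{(i)}-S_{l^*}^{(i)}\|_{L^2[0,1]}\le\varepsilon$ for $i=1,2$. Then*
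$$\|l-l^*\|_1\le\frac C{\log^2(1/\varepsilon)},\qquad\|l-l^*\|_\infty\le\frac C{\log(1/\varepsilon)}.$$
*If the Pickands function of $l$ has a $K$-Lipschitz derivative, then $\|l-l^*\|_\infty\le C(1+K)/\log^2(1/\varepsilon)$.*

**Proof.** We may assume that $\varepsilon$ is small. A star marks the objects belonging to $l^*$. Let $\nu$ be the probability measure on $[0,1]$ whose distribution function equals $g$ almost everywhere on $(0,1)$. Then $G(x)=\int(x-u)_+\,\nu(du)$.

*Step 1: moments.* By Lemma 2.1, $\Delta=S^{(1)}_l-S^{(1)}_{l^*}$ is analytic and bounded by 4 in $|\theta|<3/2$. It is 1-Lipschitz on $[0,1]$, so $|\Delta|\le C\varepsilon^{2/3}$ there. Bounding $\log|\Delta|$ by harmonic measure in the disc slit along $[0,1]$ (the two-constants theorem [18]) gives $|\Delta|\le C\varepsilon^c$ on $|\theta|\le1$.

The $j$th Taylor coefficient of $\Delta$ at 0 is $\pm2^{-j-2}\int u^{j+1}d(\nu-\nu^*)$. Hence $|\int u^j\,d(\nu-\nu^*)|\le C2^j\varepsilon^c$ for all $j$.

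A polynomial $P$ of degree $m$ with $|P|\le1$ on $[0,1]$ is bounded by $C^m$ on $|u|=4$, by Bernstein's lemma [18]. Its $j$th coefficient is thus at most $C^m4^{-j}$ in modulus. Taking $N=[c'\log(1/\varepsilon)]$ with $c'$ small enough, we obtain
$$\Big|\int P\,d(\nu-\nu^*)\Big|\le CN^{-2}\sup_{[0,1]}|P|\qquad\text{whenever }\deg P\le2N. \tag{2.3}$$

*Step 2: a local bound.* Write $u=\sin^2(\alpha/2)$ and regard $\nu,\nu^*$ as measures in $\alpha\in[0,\pi]$. Even trigonometric polynomials in $\alpha$ are polynomials in $u$ of the same degree. Let $w(s)=(1+N|s|)^{-2}$ on $[-\pi,\pi]$, extended periodically. We claim that, for $x=\sin^2(\alpha_0/2)$ with $\alpha_0\in[0,\pi]$,
$$|G(x)-G^*(x)|\le\frac C{N^2}+\frac{C\sin\alpha_0}{N}\int w(\alpha-\alpha_0)\,\nu(d\alpha). \tag{2.4}$$

Let $\kappa$ be the Jackson kernel [3]. It is an even, non-negative trigonometric polynomial of degree less than $2N$ and integral one, and $\kappa(s)\le CN(1+N|s|)^{-4}$ on $[-\pi,\pi]$.

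The second derivative of $v(\alpha)=(x-\sin^2(\alpha/2))_+$ consists of a density bounded by $\frac12$ and masses $\frac12\sin\alpha_0$ at $\pm\alpha_0$. Thus, for $\alpha,s\in[0,\pi]$,
$$|v(\alpha+s)+v(\alpha-s)-2v(\alpha)|\le \tfrac12s^2+\sin\alpha_0\,(s-|\alpha-\alpha_0|)_+.$$
Integration against $\kappa(s)\,ds$ gives
$$|v*\kappa-v|(\alpha)\le CN^{-2}+CN^{-1}\sin\alpha_0\;w(\alpha-\alpha_0).$$
Applying (2.3) to $v*\kappa$ proves (2.4) with $\nu+\nu^*$ in place of $\nu$.

To remove $\nu^*$, note that $w(s-r)/w(s)$ lies between $(1+N|r|)^{-2}$ and $(1+N|r|)^2$. Hence $cw\le w*\kappa\le Cw$. The even trigonometric polynomial $(w*\kappa)(\alpha-\alpha_0)+(w*\kappa)(\alpha+\alpha_0)$ is therefore comparable to $w(\alpha-\alpha_0)$ on $[0,\pi]$. By (2.3),
$$\int w(\alpha-\alpha_0)\,d\nu^*\le C\int w(\alpha-\alpha_0)\,d\nu+CN^{-2},$$
and (2.4) follows.

*Step 3: return to $l$.* Apply Lemma 2.1 to both $l$ and $l^*$ at the point $(\xi^*(t),\eta^*(t))$. This gives
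$$\frac{A(t)}{A^*(t)}-1\le(G-G^*)(\xi^*(t))+(H-H^*)(\eta^*(t))-(G-G^*)(1). \tag{2.5}$$
The same inequality holds with $l$ and $l^*$ exchanged. By homogeneity, the norms of $l-l^*$ are comparable to those of $A-A^*$ on $[0,1]$. The last term of (2.5) is $O(N^{-2})$ by (2.4). By symmetry between $G$ and $H$, it remains to bound $|G-G^*|(\tilde\xi(t))$ for $\tilde\xi\in\{\xi,\xi^*\}$.

The uniform bound $C/N$ is immediate from (2.4).

For the $L^1$ bound, write $\tilde\xi(t)=\sin^2(\alpha_0(t)/2)$. Where $\tilde\xi=1$ we have $\sin\alpha_0=0$. Elsewhere (2.2) gives $dt\le4\tan(\alpha_0/2)\,d\alpha_0$. So, for every $\alpha$,
$$\int_0^1\sin\alpha_0(t)\;w(\alpha-\alpha_0(t))\,dt\le8\int_{-\pi}^\pi w\le16/N.$$
With (2.4), this yields $\int_0^1|G-G^*|(\tilde\xi(t))\,dt\le CN^{-2}$.

Finally, let $A'$ be $K$-Lipschitz. Then $a'\le K$, and (2.2) gives $\nu(du)\le4K\,du/(1-u)$ on $(0,1)$. Hence $\sin\alpha\;\nu(d\alpha)\le8K\,d\alpha$ on $[0,\pi]$. Since $\sin\alpha_0\le\sin\alpha+|\alpha-\alpha_0|$, and $|s|w(s)\le1/N$ for $|s|\le\pi$, the right side of (2.4) is at most $C(1+K)N^{-2}$. ∎

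We turn to the lower bound. Fix $\lambda>0$ and $\delta\in(0,1]$. Let $f$ be a finite linear combination, with positive coefficients, of functions $\cosh^{-2}((w-w_i)/\delta)$. The addition formula for $\cosh$ shows that
$$|f(w+\zeta)-f(w)|\le\tfrac12f(w)\qquad\text{for real }w\text{ and complex }|\zeta|\le\delta/10. \tag{2.6}$$
In particular, every derivative of $f$ is $O(f)$. With $c_1=\lambda+\int e^wf(w)\,dw$ and $c_2=\int f$, define $l[f]\in\mathcal L$ by
$$l[f](x,y)=\frac{\lambda x}{c_1}+\int\max\Big(\frac{xe^w}{c_1},\frac y{c_2}\Big)f(w)\,dw.$$
Define $l[f_\varphi]$, with its own constants $c_1,c_2$, in the same way from
$$f_\varphi(w)=f(w)\{1+\cos(Nw+\varphi)\},\qquad\varphi\in\{0,\pi\}.$$
We call $\varphi$ the phase. From now on constants may depend on $\lambda$ and $f$, but not on $N$.

**Lemma 2.4.** *As $\lambda$ and $f$ vary, the functions $l[f]$ are dense in $\mathcal L$. For fixed $\lambda,f$ and all large $N$,*
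$$\|l[f_\varphi]-l[f]\|_\infty\le CN^{-2},\qquad\|l[f_0]-l[f_\pi]\|_1\ge cN^{-2},$$
*and the Pickands function of $l[f_\varphi]$ has a $C$-Lipschitz derivative.*

**Proof.** Polygonal Pickands functions correspond to finite sums $\sum_i\max(\alpha_ix,\gamma_iy)$ with $\sum\alpha_i=\sum\gamma_i=1$. Those with all coefficients positive are dense. Such a sum is the limit of $l[f]$ as $\lambda,\delta\to0$, where
$$f(w)=\sum_i\frac{\gamma_i}{2\delta}\cosh^{-2}\frac{w-\log(\alpha_i/\gamma_i)}{\delta}.$$

Now fix $\lambda$ and $f$. Three integrations by parts show that the constants $c_1,c_2$ of $f_\varphi$ differ from those of $f$ by $O(N^{-3})$. The integrand defining $l[f]$ is smooth except at $w^*=\log(c_1y/(c_2x))$, where its derivative jumps by $yf(w^*)/c_2$. Integrating by parts three times on each side of $w^*$, we get, uniformly on $(0,1]^2$,
$$l[f_\varphi](x,y)-l[f](x,y)=-\frac{yf(w^*)}{c_2N^2}\cos(Nw^*+\varphi)+O(N^{-3}).$$
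Both norm estimates follow.

Finally, differentiating $l[f_\varphi]$ gives $A''(t)=f_\varphi(w^*)/(c_2t^2(1-t))$. Here $(x,y)=(t,1-t)$ and the constants are those of $f_\varphi$. This is bounded, because $f_\varphi(w^*)\le Ce^{-2|w^*|}\le Ct^2(1-t)^2$. ∎

The next lemma rests on a symmetry. In the Poisson model below, adding $\pi/N$ to all first coordinates preserves ranks and reverses the phase, although it also moves $f$. We cut the history into short segments and use this symmetry in one segment at a time.

**Lemma 2.5.** *Fix $k$, $\lambda$ and $f$. There is $C_0$ such that, with $N=C_0\log\log n$ and $n$ large, the laws of $\mathcal R_n^{(k)}$ under the max-stable distributions with STDFs $l[f_0]$ and $l[f_\pi]$ are at total variation distance at most $\frac14$.*

**Proof.** Constants may also depend on $k$. Put $\tau=\log n$.

*Step 1: a Poisson model.* Consider a Poisson process of points $(t,x,y)$, $t>0$, with intensity $dt\otimes\mu_\varphi$. The measure $\mu_\varphi$ is the sum of $e^{-y}f_\varphi(x-y)\,dx\,dy$ on $\mathbb R^2$ and $\lambda e^{-x}dx$ on the line $y=-\infty$. Points on that line are called *axis points*.

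The componentwise maxima over the slots $i-1<t\le i$ are i.i.d. with distribution function $\exp\{-l[f_\varphi](c_1e^{-x},c_2e^{-y})\}$. We take them as the sample.

Fix an integer $d$. A point is an *$x$-entry* if, on arrival, its $x$-coordinate is among the $d$ largest so far. It is an *$x$-record* if it is the largest. Define $y$-entries similarly, and call both kinds *entries*. Let $\mathcal D$ list the arrival times in $(1,n]$ of the $x$-entries and of the $y$-entries, with their ranks on arrival.

For each $i\le n$, $\mathcal D$ determines the slots of the $d$ largest $x$-coordinates up to time $i$. These slots are independent and uniform on $\{1,\dots,i\}$. If at least $\min(k,i)$ of them are distinct, they determine the ordered indices of the $\min(k,i)$ largest of $X_1,\dots,X_i$. The probability that this fails for some $i$ is at most
$$\sum_{i<k}i(1-1/i)^d+\sum_{i\ge k}i^{k-1}\Big(\frac{k-1}i\Big)^d,$$
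which tends to 0 as $d\to\infty$. Choose $d$ to make it at most $\frac1{20}$. Under either phase, $\mathcal R_n^{(k)}$ then equals a fixed function of $\mathcal D$ with probability at least $\frac9{10}$. So it suffices to show that the distance between the two laws of $\mathcal D$ tends to 0.

*Step 2: cuts.* Put $r=[N/(12+30/\delta)]$. Let $\chi$ be the density of $U_0+(U_1+\dots+U_r)/r$, where the $U_i$ are independent and uniform on $[0,1]$. Then $\chi\le1$, $\chi$ is supported in $[0,2]$, and
$$\int|\chi^{(j)}|\le(2r)^j,\qquad0\le j\le r. \tag{2.7}$$

If an axis point is an $x$-record and exceeds the previous maximum by $u$, *mark* it with probability $e^{d(u-2)}\chi(u)$, using independent randomization. Put $\sigma_0=1/n$. Let $\sigma_{j+1}$ be the first time at which the last $d$ $x$-entries are all later than $\sigma_j$, are all axis points and $x$-records, and the first of them is marked. We call these $d$ points a *cut*. The *reduced* history at a cut is obtained from the history of entries by deleting the $x$-coordinates of these $d$ points and the marks of the last $d-1$.

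Let $x_1<\dots<x_d$ be the deleted coordinates, and let $m$ be the maximum just before the first of them. Until the last one arrives, the $d$th largest $x$-coordinate belongs to an older point. So the total rate of entries, and the rates of the intervening $y$-entries, do not depend on $x_1,\dots,x_d$. Their conditional density, given the reduced history, is therefore proportional to
$$e^{d(x_1-m)}\chi(x_1-m)\prod_{i=1}^de^{-x_i}=e^{-dm}\chi(x_1-m)\prod_{i=2}^de^{-(x_i-x_1)}.$$
Thus, in either phase:

(∗) Given the reduced history, $x_1-m$ has density $\chi$. The offsets $(x_i-x_1)_{i\le d}$ are independent of it and have a fixed law.

*Step 3: the segments between cuts are short.* In this step the phase is 0. Let $m_1>\dots>m_d$ be the current largest $x$-coordinates. Divide the $x$-records after $\sigma_j$ into consecutive groups of $2d$.

The increments of successive $x$-records are independent unit exponentials. With a fixed positive probability, the first $d$ increments in a group sum to at most 1, and then $m_1-m_d\le1$. In any state, the next $x$-entry is an axis point and a record with increment in $du$ with probability $(\lambda/c_1)e^{-(m_1-m_d)}e^{-u}du$. So, with probability bounded below, the next $d$ $x$-entries are axis records with increments at most 2, and the first is marked. This lower bound does not depend on $\chi$. Hence there is $\gamma>0$ such that $M$ groups pass without a cut with probability at most $(1-\gamma)^M$.

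In each coordinate, the arrival times of the points of rank $1,2,\dots$ on arrival form independent Poisson processes of intensity $dt/t$. This is Ignatov's theorem [10] for the unit Poisson process in a quadrant, with time and level interchanged. Outside an event of probability $C\tau e^{-cM}$, the following therefore holds for all integers $|i|\le\tau+1$:

- the interval $(e^{i+1},e^{i+1+4dM}]$ contains at least $2dM$ $x$-records;
- the interval $(e^i,e^{i+1+4dM}]$ contains at most $M'=20d^2M$ entries.

Take $M=[C_1\log\tau]$ with $C_1$ large, independently of $C_0$. For large $n$ and all $j\ge1$ we obtain
$$P\big(\sigma_j\le n,\ (\sigma_j,\sigma_{j+1}]\text{ contains more than }M'\text{ entries}\big)\le\tau^{-3}. \tag{2.8}$$
The same argument shows that $P(\sigma_1>n^{-1/2})\to0$.

*Step 4: changing the phase in one segment.* Let $P_j$ be the law of the process with phase 0 up to $\sigma_j$ and phase $\pi$ afterwards. We compare $P_j$ and $P_{j+1}$ for $j\ge1$. Condition on the reduced history at $\sigma_j$, which has the same law under both. Only the case $\sigma_j\le n$ matters.

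By (∗), the lowest point of this cut has level $s$ with density $\chi(s-m)$. Let $\omega$ consist of the offsets of the cut and the entries in $(\sigma_j,\sigma_{j+1}]$. For each entry we keep its waiting time, mark, $y$-coordinate, and $x$-coordinate *measured from $s$*. In these coordinates, points arrive with intensities
$$\lambda e^{-s}e^{-x}dx\quad\text{and}\quad e^{-y}f(x+s-y)\{1+\cos(N(x-y)+\psi)\}\,dx\,dy, \tag{2.9}$$
where $\psi=Ns+\varphi$.

We now treat $s$ and $\psi$ as unrelated parameters. Ranks, marking probabilities and the rule for cuts involve only differences of coordinates, so they do not depend on these parameters. With respect to a fixed measure, $\omega$ has a density $q_{s,\psi}$. It is the product of the fixed density of the offsets, the marking factors, the intensities (2.9) at the entries, and $\exp(-\int R\,dt)$, where $R$ is the current total rate of entries.

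Replace $s$ by $s+\zeta$ with complex $|\zeta|\le\delta/10$. By (2.6), each intensity is multiplied by a factor within $\frac12$ of 1. In particular, the real part of the new total rate is at least $R/2$. Thus $q_{s+\zeta,\psi}(\omega)$ is analytic in $\zeta$, and
$$|q_{s+\zeta,\psi}(\omega)|\le3^{|\omega|}\,\tilde q_{s,\psi}(\omega).$$
Here $|\omega|$ is the number of entries, and $\tilde q_{s,\psi}$ is the density obtained when all intensities are halved. Its integral is at most one.

Let $\bar\omega$ be $\omega$ reduced at the cut $\sigma_{j+1}$, and let $\bar q_{s,\psi}$ be its density. Cauchy's inequality gives, for all real $s,\psi$ and $i\ge0$,
$$\int_{|\bar\omega|\le M'}|\partial_s^i\bar q_{s,\psi}(\bar\omega)|\,d\bar\omega\le3^{M'}i!\,(10/\delta)^i. \tag{2.10}$$

Let $s'$ be the absolute level of the lowest point of the next cut. Let $z(\bar\omega)$ be the maximum just before that point, measured from $s$. By (∗), the joint density of $(\bar\omega,s')$ in phase $\varphi$ is
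$$p_\varphi=\int\Psi_{Ns+\varphi}(s)\,ds,\qquad \Psi_\psi(s)=\chi(s-m)\,\bar q_{s,\psi}(\bar\omega)\,\chi(s'-s-z(\bar\omega)).$$
Since $\Psi_\psi$ is $2\pi$-periodic in $\psi$,
$$p_\varphi=\frac1{2\pi}\int_0^{2\pi}\frac{2\pi}N\sum_{i\in\mathbb Z}\Psi_\psi\Big(\frac{\psi-\varphi+2\pi i}N\Big)\,d\psi .$$
By Poisson summation, for $r\ge2$ the inner Riemann sum differs from $\int\Psi_\psi(s)\,ds$ by at most $4N^{-r}\int|\Psi_\psi^{(r)}(s)|\,ds$. The integral $\int\Psi_\psi(s)\,ds$ does not depend on $\varphi$.

Expand $\Psi_\psi^{(r)}$ by Leibniz's rule, and integrate over $s'$, then $\bar\omega$, then $s$. Using (2.7), (2.10) and $i!\le r^i$, we get
$$\int_{|\bar\omega|\le M'}\int|p_0-p_\pi|\,ds'\,d\bar\omega\le8\cdot3^{M'}\Big(\frac{(4+10/\delta)r}N\Big)^r\le8\cdot3^{M'-r}.$$
Choose $C_0$ so that this is at most $\tau^{-3}$ for large $n$.

Given the reduced history at $\sigma_j$ and the pair $(\bar\omega,s')$, the later evolution has the same law under $P_j$ and $P_{j+1}$. Together with that evolution, these variables determine $\mathcal D$ without reference to $s$. Moreover,
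$$\int(p_0-p_\pi)_+\le\int_{|\bar\omega|\le M'}|p_0-p_\pi|+\int_{|\bar\omega|>M'}p_0.$$
Average over the reduced history and use (2.8). The laws of $\mathcal D$ under $P_j$ and $P_{j+1}$ are then at distance at most $2\tau^{-3}$.

*Step 5: conclusion.* Let $j^*=\lceil\tau^2\rceil$. By Step 4, the laws of $\mathcal D$ under $P_1$ and $P_{j^*}$ are at distance at most $2/\tau$.

The process $P_{j^*}$ agrees with the phase-0 process up to time $n$ unless $\sigma_{j^*}\le n$. This has probability at most $2/\tau$, because the expected number of $x$-records in $(1/n,n]$ is $2\tau$.

Finally, realize $P_1$ from two independent Poisson processes, one for each phase, by switching at $\sigma_1$. With probability tending to one, $\sigma_1\le n^{-1/2}$. Also with probability tending to one, in each coordinate the $d$ largest points of the phase-$\pi$ process in $(n^{-1/2},1]$ exceed all points of both processes in $(0,n^{-1/2}]$. On these events $\mathcal D$ is the same for $P_1$ and for the phase-$\pi$ process. This completes the proof. ∎

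## 3. Proofs of Theorems

**Proof of Theorem 1.1.** Put
$$Z_J=\sum_{i=1}^2\|\hat S^{(i)}_n-E\hat S_n^{(i)}\|_{L^2[0,1]},\qquad b_J=\frac1J\sum_{j=1}^J\{\beta(2^{-j/2})+2^{-j}\}.$$
By Lemma 2.2, $D_n(l)\le Z_J+Cb_J$ and $EZ_J^2\le C/J$. Hence
$$P(Z_J>J^{-1/4})\le CJ^{-1/2}. \tag{3.1}$$
These probabilities are summable along $J=m^4$. For $m^4\le J<(m+1)^4$ we have $|Z_J-Z_{m^4}|\le C/m$, since the summands in (1.3) are bounded. So $Z_J=O(J^{-1/4})$ almost surely.

The definition of $\hat l_n$ and the triangle inequality give
$$\sum_{i=1}^2\|S^{(i)}_{\hat l_n}-S^{(i)}_l\|_{L^2[0,1]}\le2D_n(l)+\frac1J\le2Z_J+Cb_J+\frac1J. \tag{3.2}$$
Under (1.1), $b_J\to0$, and Lemma 2.3 yields $\|\hat l_n-l\|_\infty\to0$ almost surely.

Under (1.5), $b_J=O(J^{-\rho'})$ with $\rho'=\min(\rho,\frac14)$, so the right side of (3.2) is $O(J^{-\rho'})$ almost surely. Since $\log J\sim\log\log n$, Lemma 2.3 gives the three almost sure rates.

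On $\{Z_J\le J^{-1/4}\}$ the same bounds hold with non-random constants depending only on $B$, $\rho$ and, in the last case, $K$. The errors never exceed 1, so (3.1) gives the bounds in expectation. ∎

**Proof of Theorem 1.2.** Take $\lambda=1$ and $f=\cosh^{-2}$. Let $K_0$ be the Lipschitz constant in Lemma 2.4, and let $N=C_0\log\log n$ be as in Lemma 2.5. For $c$ small enough and $n$ large, Lemma 2.4 shows that the two events
$$\big\{\|\tilde l_n-l[f_\varphi]\|_1<c(\log\log n)^{-2}\big\},\qquad\varphi\in\{0,\pi\},$$
are disjoint. By Lemma 2.5, their probabilities, each computed under its own phase, sum to at most $\frac54$. One of them is therefore at most $\frac58$. ∎

**Proof of Theorem 1.3.** Let $P_l$ refer to the max-stable distribution with STDF $l$. For integers $m\ge3$, let $\mathcal L_m$ be the set of $l\in\mathcal L$ such that
$$P_l\big(\|\tilde l_n-l\|_1\le m\delta_n(\log\log n)^{-2}\big)\ge\tfrac34\qquad\text{for all }n\ge m. \tag{3.3}$$
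If the sequence in the theorem is bounded in probability, then $l$ belongs to some $\mathcal L_m$. It suffices to show that each $\mathcal L_m$ is closed and has empty interior.

The law of the sample is weakly continuous in $l$, and ties have probability zero. So each of the finitely many values of $\mathcal R_n^{(k)}$ has a probability that is continuous in $l$. The left side of (3.3) is therefore upper semicontinuous in $l$, and $\mathcal L_m$ is closed.

Suppose that $\mathcal L_m$ has an interior point. By Lemma 2.4, its interior contains some $l[f]$. Take $N=C_0\log\log n$ as in Lemma 2.5. For large $n$, both $l[f_0]$ and $l[f_\pi]$ belong to $\mathcal L_m$, and their $L^1$ distance exceeds $2m\delta_n(\log\log n)^{-2}$. The corresponding events in (3.3) are then disjoint. So the two laws of $\mathcal R_n^{(k)}$ are at distance at least $\frac12$, which contradicts Lemma 2.5. ∎
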